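# HOW LARGE IS A HANDFUL? THE NUMBER OF CLASSIFIERS AT WHICH CROSS-VALIDATING A SELECTION CAN PAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Someone who picks the best of $d$ fixed classifiers can report the winner's empirical risk, which is optimistic, or the $k$-fold cross-validated score of the selection, which is noisier. With two tied candidates the empirical risk is the more accurate in large samples. We ask for the least number $d^*(k)$ of candidates at which some joint law of errors reverses this ranking as the sample grows, and prove that $d^*(k)=\exp(\Theta(\sqrt k))$. Explicitly,
$$e^{\kappa/2\pi}<d^*(k)\le 2^{\kappa+2},\qquad \kappa=\frac{k-1}{\sqrt{2k-3}} .$$
The lower bound follows from an inequality that holds law by law. With at most $e^{c\sqrt k}$ candidates the ranking also holds uniformly over all risk gaps, up to a term exponentially small in $k$. For few folds, $d^*(2)=d^*(3)=4$, $4\le d^*(5)\le 6$ and $4\le d^*(10)\le 9$. The growth rate depends on the 0–1 loss: with bounded real-valued losses, $O(k^{3/2})$ candidates are enough for cross-validation to win.

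## 1 INTRODUCTION

An analyst holds $d$ frozen classifiers and $n$ labelled examples, and will ship the classifier with the fewest errors. Two estimates of its risk are available: its own error rate, and the score obtained by repeating the choice inside each of $k$ folds. The source paper (Anonymous, 2027) calls the difference of their mean squared errors the *reuse term*. It proves that this term is non-negative for two tied candidates that are right together at least as often as wrong together. On experimental grounds it extends the advice against cross-validating to "a handful" of candidates.

**The issue.** That advice must fail eventually, because squared selection bias can grow like $\log d/n$. Worst-case bounds cannot say where it first fails. The candidates may be clustered, nested or nearly duplicated, and some arrangement might combine a large bias with little fold-level noise. Ruling this out requires a lower bound on the noise for every arrangement.

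**The key observation.** Folds flip near the walls between the regions of sample space in which different candidates win. A wall costs about $\sqrt k$ times its area times the squared distance between the two loss functions it separates. Under 0–1 loss that squared distance is a probability of disagreement. The total cost is therefore an average, over test examples, of the perimeter of the event that the winner gets the example wrong. Isoperimetry bounds this perimeter from below, however the candidates are arranged.

**Contributions.** **(i) Formula:** the limiting reuse term for any number of candidates, in terms of their pairwise disagreements (Proposition 1). **(ii) Threshold:** the order of $\log d^*(k)$, with explicit constants (Theorem 2). **(iii) Gaps:** a version uniform over all laws (Theorem 3). **(iv) Examples:** values and bounds for common fold counts, and a separation from real-valued losses (Propositions 4 and 5).

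## 2 Background and Related Work

**Cross-validation and its error.** Nachum et al. (2025; 2026) show that the majority rule has mean squared error of order $\sqrt k/n$, and deduce a worst-case lower bound for empirical risk minimisers. Du et al. (2026, Proposition 3) study the best of finitely many options. They show that the excess over the naive variance is asymptotically non-negative, compute it for one option against a default, and find at most $e^{k/2}$ options for which it has order $k$. Pintelas (2026) expands the excess for general learners in interaction orders, and the series in Section S1 is a Gaussian counterpart of that expansion. These results use the naive variance as the benchmark, and their growth rates come from chosen examples. Theorem 2 uses the competing estimator as the benchmark and bounds every law.

**Selection bias and the plain estimate.** Iyengar et al. (2024) compare cross-validation with the plug-in estimate under smoothness conditions that fail at a tie. Van Hasselt (2013) compares the two for a different target, the best population mean, and finds the outcome problem-dependent. The closest result is Proposition 2 of the source paper, which is exact in $n$ and concerns two candidates.

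**Gaussian tools.** We use the Gaussian isoperimetric inequality (Sudakov & Tsirelson, 1974; Borell, 1975), combined with the standard device of writing an $L^1$ distance as an average of cuts. The entropy bound on selection bias is due to Russo & Zou (2016). Expressing the variance of a maximum through the overlap of correlated maximisers is due to Chatterjee (2008).

## 3 Proposed Criterion

**Setting and target.** Candidates $1,\dots,d$ have losses $\ell_a\in\{0,1\}$ with joint law $P$ and risks $R(a)$. An iid sample of size $n$ is split into $k\ge2$ equal folds, independently of the data. The full-sample winner $\hat a$ has empirical risk $\widehat R_{\rm plain}$. Each fold is scored with the winner on its complement, and $\hat r_{\rm CV}$ is the average held-out loss. Ties may be broken in any way. The reuse term is
$$\Delta_{\rm reuse}=\mathbb E\big(\hat r_{\rm CV}-R(\hat a)\big)^2-\mathbb E\big(\widehat R_{\rm plain}-R(\hat a)\big)^2 .$$
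Put $\delta_k(P)=\lim_n n\Delta_{\rm reuse}$, with $n$ running through multiples of $k$. Let $d^*(k)$ be the least $d$ for which some $P$ has $\delta_k(P)<0$.

**The quantities that decide the sign.**

**Step 1.** Keep the candidates of minimal risk and discard duplicates.

**Step 2.** Let $(X_a)$ be a centred Gaussian vector with the covariance of their losses. Put $b=\mathbb E\max_aX_a$, the scaled selection bias. Let $H\le\log d$ be the entropy of the maximiser, in nats.

**Step 3.** Take two copies of $X$ with correlation $u\in[0,1]$, and call their maximisers $a$ and $a'$. Put $D(u)=\mathbb E\,P(\ell_a\ne\ell_{a'})$.

Thus $D(u)$ is the limiting disagreement between the winners of two samples that share a fraction $u$ of their points. Since $\operatorname{Var}(X_a-X_{a'})=P(\ell_a\ne\ell_{a'})$ for fixed $a,a'$, the pairwise disagreement rates determine $b$, $H$ and $D$.

## 4 Theoretical Analysis

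**Notation.** Let $\rho=(k-2)/(k-1)$ be the fraction shared by two fold complements. Let $\kappa=(1-\rho^2)^{-1/2}=(k-1)/\sqrt{2k-3}$, so that $\kappa\sim\sqrt{k/2}$.

**Proposition 1 (Limit of the reuse term).** *For every law the limit $\delta_k$ exists, is nondecreasing in $k$, and equals*
$$\delta_k=\tfrac12|D'(\rho)|+\tfrac12\int_0^1D(u)\,du-b^2 .$$

Two tied candidates with disagreement rate $p$ have $D(u)=p\arccos(u)/\pi$ and $b^2=p/2\pi$, so $\delta_k=\kappa p/2\pi$. At $n=500$ and $k=10$, the rates $p=0.02$ and $p=0.30$ give $\delta_k/n=1.4\times10^{-5}$ and $2.1\times10^{-4}$. These agree, to the digits printed, with the source paper's exact values for its two headline tables.

**Theorem 2 (The size of a handful).** *For every law and every $k\ge2$,*
$$\delta_k\ \ge\ D(0)\Big(\frac{\kappa}{\pi}+\frac14-2H\Big).\tag{1}$$
*Moreover $e^{\kappa/2\pi}<d^*(k)\le2^{\kappa+2}$.*

In words: suppose $d\le e^{\kappa/2\pi}$ and at least two distinct candidates share the best risk. Then the winner's empirical risk is strictly more accurate for all large $n$, whatever the joint errors. Equivalently, cross-validation can win in the limit only with $O(\log^2d)$ folds. The two-candidate formula shows that the coefficient $1/\pi$ in (1) cannot be increased.

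*Proof idea.* The Laplacian of $\max_aX_a$ is a measure on the walls, with Gaussian mass $b$. Homogeneity gives $\delta_k\ge\Gamma-2b^2+D(0)/4$, where $\Gamma$ is the second moment of this measure after smoothing at the scale of one fold. Convexity and isoperimetry give $\Gamma\ge\kappa D(0)/\pi$. The same disagreement controls the bias, through $b^2\le D(0)H$. Section S2 has the details.

For a fixed law only exact ties survive in the limit. The next result lets the law depend on $n$, and so covers gaps of order $n^{-1/2}$.

**Theorem 3 (All risk gaps).** *There are universal constants $c,C>0$ such that, whenever $d\le e^{c\sqrt k}$,*
$$\liminf_{n\to\infty}\ \inf_P\ n\Delta_{\rm reuse}\ \ge\ -Ce^{-ck}.$$
*Whenever $d\ge2^{\kappa+3}$, the left side is at most $-1/2\pi$.*

*Proof idea.* Gaps destroy homogeneity, so we work directly with the source paper's summed flip margin. Its second moment is still at least of order $\sqrt k$ times the weighted wall area. The terms of unfavourable sign are a small fraction of this, except where some contrast deviates by order $\sqrt k$ standard errors (Section S3).

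## 5 Exact Examples

**A family that attains the order.** Let an example belong to one of $M$ equally likely groups and carry a fair binary label. Take the $d=2^M$ classifiers that predict one label per group. Then $\max_aX_a=\sum_{i\le M}|g_i|/(2\sqrt M)$ for independent standard normals $g_i$. Hence $b^2=M/2\pi$ and $D(u)=\arccos(u)/\pi$, and Proposition 1 gives
$$\delta_k=\frac{\kappa+1-M}{2\pi}.\tag{2}$$
Adding groups increases the bias and leaves the disagreement curve unchanged. The choices $M=\lfloor\kappa\rfloor+2$ and $M=\lfloor\kappa\rfloor+3$ prove the upper bounds in Theorems 2 and 3; larger families are obtained by adding duplicates.

**Common fold counts.** Direct arguments give more when $k$ is small (Section S4).

**Proposition 4 (Few folds).** *For every $k$, $d^*(k)\ge4$. Also $d^*(2)=d^*(3)=4$, $d^*(5)\le6$ and $d^*(10)\le9$.*

This is consistent with the source paper's probe of three and six fixed candidates, in which cross-validation rarely won.

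**Where the conclusion fails.** Boundedness of the loss is not enough for Theorem 2.

**Proposition 5 (Real-valued losses).** *For every $k$ there are $O(k^{3/2})$ candidates with losses in $[0,1]$, equal risks and equal variances, for which $\delta_k<0$.*

## 6 Limitations and Conclusion

All results let $n\to\infty$ with $d$ and $k$ fixed, so leave-one-out and refitted learners are not covered. The leading constant is not determined: asymptotically $\log_2d^*(k)/\kappa$ lies between $1/(2\pi\log2)\approx0.23$ and $1$. The exponential lower bound passes four only at about 150 folds, so Proposition 4 is the relevant statement at the usual fold counts. We do not know whether the term $Ce^{-ck}$ in Theorem 3 can be removed.

**Conclusion.** Under 0–1 loss, one quantity, the disagreement between independently selected winners, bounds the cost of cross-validation from below and the selection bias from above. The respective multipliers are of order $\sqrt k$ and $\log d$. No arrangement of the candidates avoids this, and a handful is $\exp(\Theta(\sqrt k))$ classifiers.

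## S1 THE GAUSSIAN LIMIT AND PROPOSITION 1

**The limit experiment.** Take any sequence of laws $P_n$ on $\{0,1\}^d$, with risks $R_n$. Along a subsequence, $P_n\to P$ and
$$-\sqrt n\,\big(R_n(a)-\min R_n\big)\to\mu_a\in[-\infty,0].$$
In the finite-dimensional space $L^2(P)$, put $v_a=R(a)-\ell_a$ and let $y_1,\dots,y_k$ be independent $N(0,I/k)$ vectors. By the central limit theorem, the fold sums $n^{-1/2}\sum_{i\in\text{fold }j}(R_n(a)-\ell_{a,i})$ converge jointly to $\langle v_a,y_j\rangle$.

Let $B_n$ be the sum over folds of the largest absolute fold sum. Its fourth moment is bounded in $n$. Any candidate selected by the sample or by a fold complement has scaled excess risk at most $4B_n$. Both scaled estimation errors are therefore at most $5B_n$ in absolute value, and their squares are uniformly integrable.

Candidates with $\mu_a=-\infty$ are selected with vanishing probability. Among candidates with the same limiting loss function, only the largest $\mu_a$ matters. After these deletions all risks under $P$ equal some $r$, the $v_a$ are distinct, and
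$$|v_a|^2=\sigma^2:=r(1-r),\qquad |v_a-v_{a'}|^2=P(\ell_a\ne\ell_{a'}).$$
Let $f(x)=\max_a(\mu_a+\langle v_a,x\rangle)$. Its maximiser $a(x)$ is almost everywhere unique, and $v(x):=v_{a(x)}=\nabla f(x)$. Put
$$y=\sum_jy_j,\qquad \tau^2=\frac1{k-1},\qquad t=1+\tau^2,\qquad x_j=t(y-y_j)=y+\tau\zeta_j .$$
Each $\zeta_j$ is standard normal and independent of $y$. The full sample selects $a(y)$ and fold $j$ selects $a(x_j)$. Continuous mapping and uniform integrability give $n\Delta_{\rm reuse}\to\delta:=\mathbb EY^2-\mathbb EZ^2$, where
$$Z=\langle v(y),y\rangle,\qquad Y=\sum_j\Big(\frac{\mu_{a(x_j)}}k+\langle v(x_j),y_j\rangle\Big)-\mu_{a(y)}.\tag{3}$$
If only one candidate remains, then $Y=Z$ and $\delta=0$. Assume from now on that at least two remain.

**A fixed law.** Here all $\mu_a=0$, so $f$ is positively homogeneous and $Z=f(y)$. Write $f=\sum_qf_q$ for its Hermite expansion and $w_q=\mathbb Ef_q^2$. Then $w_0=b^2$ and $\sum_qqw_q=\mathbb E|\nabla f|^2=\sigma^2$. Hence
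$$\mathbb EZ^2=\sigma^2+b^2-\sum_{q\ge2}(q-1)w_q.\tag{4}$$

The diagonal terms of $\mathbb EY^2$ sum to $\sigma^2$. For the cross term of folds 1 and 2, condition on the sum $U$ of the other $y_j$. The term becomes $\operatorname{tr}(Q^2)$, where $Q=\mathbb E[v(U+y_1)y_1^\top\mid U]$. By scale invariance of $v$ and Gaussian integration by parts, $\sqrt{k(k-1)}\,Q$ has the law of
$$B(W)=\mathbb E\big[\nabla^2f(\sqrt\rho\,W+\sqrt{1-\rho}\,\zeta)\mid W\big].$$
Here $W,\zeta$ are independent standard normals and the Hessian is distributional. The matrix $B(W)=\sum_{q\ge2}\rho^{(q-2)/2}\nabla^2f_q(W)$ is symmetric. With $0^0=1$, it follows that
$$\mathbb EY^2-\sigma^2=\Lambda:=\mathbb E\|B\|_F^2=\sum_{q\ge2}q(q-1)\rho^{q-2}w_q.\tag{5}$$
Subtracting (4),
$$\delta_k=\Lambda+\sum_{q\ge2}(q-1)w_q-b^2.\tag{6}$$
This is nondecreasing in $\rho$, and so in $k$. Finally $D(u)=2\sum_{q\ge1}qw_q(1-u^{q-1})$, so the first two terms of (6) are $-D'(\rho)/2$ and $\frac12\int_0^1D$. □

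## S2 PROOF OF THEOREM 2

The two lemmas allow arbitrary finite $\mu_a$. Write $\mathcal L$ for the Laplacian, $\varphi_t$ for the $N(0,tI)$ density, and $g$ for a scalar standard normal. Put
$$T_sf(u)=\mathbb Ef(u+s\zeta),\qquad h_s=\mathcal LT_sf .$$
Let $F_{aa'}$ be the wall on which $a$ and $a'$ both attain the maximum, with surface measure $dS$. No three of the $v_a$ are collinear, since they lie on a sphere. Thus walls overlap only in null sets, and
$$\mathcal Lf=\nu:=\sum_{a<a'}|v_a-v_{a'}|\,dS\big|_{F_{aa'}} .$$

**Lemma 6 (Convexity).** *Let $a_0$ be any maximiser at $u$, and put $r_a=f(u)-\mu_a-\langle v_a,u\rangle\ge0$. For every $a$,*
$$s^2h_s(u)\ \ge\ T_sf(u)-f(u)\ \ge\ \mathbb E\big(s|v_a-v_{a_0}|g-r_a\big)_+ .\tag{7}$$
*Also*
$$\mathbb E|v(u+s\zeta)-v_{a_0}|\le\sqrt{2\pi}\,s\,h_s(u).\tag{8}$$

*Proof.* For $x=u+s\zeta$ we have $f(x)-f(u)=s\langle v(x),\zeta\rangle-r_{a(x)}$. Integration by parts gives
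$$s^2h_s(u)=T_sf(u)-f(u)+\mathbb Er_{a(x)},$$
which proves the first inequality in (7). The second follows by keeping only $a$ and $a_0$ in the maximum defining $f(x)$. The right side of (7) is at least $s|v_a-v_{a_0}|/\sqrt{2\pi}-r_a$. Averaging this over $a$ with the law of $a(x)$, and using the displayed identity, gives (8). □

**Lemma 7 (Walls are perimeters).** *Let $t>0$ and $x\sim N(0,tI)$. For an example $z$, let $p_z$ be the probability that $a(x)$ errs on $z$. With $\mathcal I=\Phi'\circ\Phi^{-1}$,*
$$A_t:=\sum_{a<a'}|v_a-v_{a'}|^2\int_{F_{aa'}}\varphi_t\,dS\ \ge\ t^{-1/2}\,\mathbb E_z\,\mathcal I(p_z).$$

*Proof.* Substitute $|v_a-v_{a'}|^2=\mathbb E_z\mathbf 1\{\ell_a(z)\ne\ell_{a'}(z)\}$. For fixed $z$, the walls that remain form the boundary of $\{x:\ell_{a(x)}(z)=1\}$. By the Gaussian isoperimetric inequality, a set of standard Gaussian measure $p$ has Gaussian perimeter at least $\mathcal I(p)$. Rescaling gives the factor $t^{-1/2}$. □

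We use two standard bounds: $\mathcal I(p)\ge4p(1-p)/\sqrt{2\pi}$ for all $p$, and $\mathcal I(p)\ge c\,p\sqrt{\log(1/p)}$ for $p\le\frac12$.

**From the Hessian to its trace.** Now let all $\mu_a=0$, so that $\langle x,\nabla f\rangle=f$. For a Hermite polynomial $\chi$ of degree $q$,
$$\int\chi\varphi_1\,d\nu=\mathbb E[\chi\langle y,\nabla f\rangle]-\mathbb E\langle\nabla\chi,\nabla f\rangle=(1-q)\,\mathbb E[\chi f].$$
Hence $\operatorname{tr}B=\sum_q(1-q)\rho^{q/2}f_q$, and
$$\Gamma:=\mathbb E(\operatorname{tr}B)^2=b^2+\sum_{q\ge2}(q-1)^2\rho^qw_q\le b^2+\Lambda .$$
Also $\sum_{q\ge2}(q-1)w_q\ge\frac12\sum_{q\ge2}qw_q=D(0)/4$. So (6) gives
$$\delta_k\ge\Gamma-2b^2+D(0)/4.\tag{9}$$

**The noise.** Two copies of $\sqrt\rho\,W+\sqrt{1-\rho}\,\zeta$ that share only $W$ have correlation $\rho$. Given that the first equals $x$, the second is $N(\rho x,\kappa^{-2}I)$. Tonelli's theorem therefore gives
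$$\Gamma=\int h_{1/\kappa}(\rho x)\,\varphi_1(x)\,\nu(dx).$$
Walls are cones, so $x\in F_{aa'}$ implies $\rho x\in F_{aa'}$. Applying (7) with $a_0=a'$ and $r_a=0$ gives $h_{1/\kappa}(\rho x)\ge\kappa|v_a-v_{a'}|/\sqrt{2\pi}$. By Lemma 7,
$$\Gamma\ge\frac{\kappa A_1}{\sqrt{2\pi}}\ge\frac{2\kappa}{\pi}\,\mathbb E_z\,p_z(1-p_z)=\frac{\kappa D(0)}\pi.\tag{10}$$

**The bias.** Let $\pi_a=\mathbb P(a(y)=a)$ and $\bar v=\sum_a\pi_av_a$. A standard normal has conditional mean at most $\sqrt{2\log(1/p)}$ on any event of probability $p$. Since $\sum_a\pi_a|v_a-\bar v|^2=D(0)/2$, Cauchy–Schwarz gives
$$b=\mathbb E\langle v(y)-\bar v,y\rangle\le\sum_a\pi_a|v_a-\bar v|\sqrt{2\log(1/\pi_a)}\le\sqrt{D(0)H}.$$
Together with (9) and (10), this proves (1). If $d\le e^{\kappa/2\pi}$, then $2H\le\kappa/\pi$ and so $\delta_k\ge0$. The upper bound on $d^*(k)$ follows from (2). □

## S3 PROOF OF THEOREM 3

By Section S1 it suffices to bound $\delta$ in every limit experiment. Put $L=\varepsilon\sqrt k$, where $\varepsilon\in(0,1)$ is a universal constant chosen at the end, and assume $2\le d\le e^L$. Below, $c$ and $C$ are universal and do not depend on $\varepsilon$. Abbreviate $h=h_\tau$, $T=T_\tau$ and $A=A_t$, where $t=k/(k-1)\le2$.

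**Rare contrasts.** Put
$$e_{aa'}=\frac{v_a-v_{a'}}{|v_a-v_{a'}|},\qquad m(x)=\max_{a\ne a'}|\langle e_{aa'},x\rangle|,\qquad \eta=d^4e^{-L^2/32}.$$
Then
$$\mathbb E[m(y)^2;\,m(y)>L]+\sum_{a<a'}\int_{F_{aa'}\cap\{m>L\}}\big(1+|\langle e_{aa'},x\rangle|\big)\varphi_t\,dS\le C\eta.\tag{11}$$
The first term is a union bound. For the second, $\langle e_{aa'},x\rangle$ equals a constant $\lambda$ on the wall. If $|\lambda|>L/2$, the whole hyperplane contributes at most $(1+|\lambda|)e^{-\lambda^2/4}\le Ce^{-L^2/32}$. Otherwise, $m(x)>L$ forces some contrast of the tangential part of $x$ to exceed $L/2$. This has probability at most $d^2e^{-L^2/16}$.

**The flip margin.** Let $G=Z-Y$, the limit of $\sqrt n(\hat r_{\rm CV}-\widehat R_{\rm plain})$. Substituting $y_j=(y-(k-1)\tau\zeta_j)/k$ in (3) gives
$$G=f(y)-\frac1k\sum_jf(x_j)+\tau\sum_j\langle v(x_j),\zeta_j\rangle .$$
Hence $\bar G:=\mathbb E[G\mid y]=\mathcal Af(y)$, where $\mathcal A=\mathrm{Id}-T+t\mathcal LT$. By (7), $\bar G\ge h\ge0$. Since $Z$ is a function of $y$, Jensen's inequality gives $\delta\ge\mathbb E\bar G^2-2\mathbb EZ\bar G$.

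Let $\ell_\circ(z)\in\{0,1\}$ be the more likely value of $\ell_{a(x_1)}(z)$, and let $q_z\le\frac12$ be the probability of the other value. Put
$$v_\circ=r-\ell_\circ,\qquad Z'=\langle v(y)-v_\circ,y\rangle,\qquad \psi(x)=|v(x)-v_\circ|^2 .$$
Because $|v|$ is constant, the derivative of $f$ along $v_\circ$ is a constant minus $\psi/2$. The operator $\mathcal A$ commutes with derivatives and annihilates constants. Integration by parts therefore gives $-2\mathbb E\langle v_\circ,y\rangle\bar G=\mathbb E\mathcal A\psi(y)$. Using $2Z'\bar G\le\frac12\bar G^2+2Z'^2$, we obtain
$$\delta\ \ge\ \tfrac12\mathbb Eh(y)^2-2\mathbb EZ'^2+\mathbb E\mathcal A\psi(y).\tag{12}$$

**First term.** Given $x_1=x$, the vector $y$ is $N(x/t,\tau^2I/t)$. With $s^2=\tau^2(1+1/t)\in[1/k,4/k]$,
$$\mathbb Eh(y)^2=\int h_s(x/t)\,\varphi_t(x)\,\nu(dx).$$
Take $x\in F_{aa'}$ with $m(x)\le L$, and let $a_0$ be a maximiser at $u=x/t$. One of $a,a'$, say $a$, satisfies $|v_a-v_{a_0}|\ge|v_a-v_{a'}|/2$. Since $a$ is a maximiser at $x$,
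$$r_a\le\langle v_{a_0}-v_a,u-x\rangle\le\frac Lk|v_a-v_{a_0}|\le s|v_a-v_{a_0}| .$$
By (7), $h_s(u)\ge|v_a-v_{a'}|\,\mathbb E(g-1)_+/(2s)$. Integrating over these $x$ and using (11) for the rest,
$$A\le Ck^{-1/2}\,\mathbb Eh^2+C\eta.\tag{13}$$

**Second term.** Split $Z'$ as
$$Z'=\mathbb E[\langle v(y)-v(x_1),y\rangle\mid y]+\mathbb E[\langle v(x_1)-v_\circ,y\rangle\mid y].$$
By (8), the first part is at most $m(y)\min\{1,\sqrt{2\pi}\,\tau h(y)\}$ in absolute value. Its second moment is thus at most $C\varepsilon^2\mathbb Eh^2+C\eta$.

For the second part let $\pi_a=\mathbb P(a(x_1)=a)$. Since $\mathbb Ee^{g^2/4}\le2$, the conditional second moment of $g$ on an event of probability $p$ is at most $4\log(2/p)$. The second moment of this part is therefore at most
$$4\sum_aP(\ell_a\ne\ell_\circ)\,\pi_a\log\frac2{\pi_a}=4\,\mathbb E_z\!\!\sum_{a:\,\ell_a(z)\ne\ell_\circ(z)}\!\!\pi_a\log\frac2{\pi_a}\ \le\ 4\,\mathbb E_z\,q_z\log\frac{2d}{q_z}.$$
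The last step uses concavity, as the inner probabilities sum to $q_z$. The final integrand is at most $CL\,\mathcal I(q_z)$ when $q_z\ge e^{-L^2}$, and at most $C\eta$ otherwise. Since $\mathcal I(q_z)=\mathcal I(p_z)$, Lemma 7 gives
$$\mathbb EZ'^2\le C\varepsilon^2\,\mathbb Eh^2+CLA+C\eta.\tag{14}$$

**Third term.** Where $a$ wins, $\psi$ equals $\psi_a=P(\ell_a\ne\ell_\circ)$. Integration by parts gives
$$\mathbb E\mathcal A\psi(y)=\mathbb E\psi(y)-\mathbb E_zq_z+\sum_{a<a'}(\psi_a-\psi_{a'})\int_{F_{aa'}}\langle e_{aa'},x\rangle\varphi_t\,dS .$$
Here $\psi\ge0$, and $\mathbb E_zq_z\le CA$ by Lemma 7. The triangle inequality for disagreements gives $|\psi_a-\psi_{a'}|\le|v_a-v_{a'}|^2$. With (11) and $L\ge\log2$,
$$\mathbb E\mathcal A\psi(y)\ge-CLA-C\eta.\tag{15}$$

**Combining.** Inserting (13)–(15) in (12),
$$\delta\ge\big(\tfrac12-C\varepsilon\big)\mathbb Eh^2-CL\eta .$$
Choose $\varepsilon$ so that the bracket is non-negative. Then $L\eta\le Le^{4L-L^2/32}\le Ce^{-\varepsilon^2k/64}$, which proves the first claim with $c=\varepsilon^2/64$. The second claim follows from (2). □

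## S4 PROOFS OF PROPOSITIONS 4 AND 5

**Three candidates.** Two best candidates have $\delta_k=\kappa p/2\pi>0$. Three best candidates span a triangle, with area $S$ and perimeter $\Pi$ say. The part of $f$ orthogonal to its plane is linear, so it contributes equally to $\mathbb Ef^2$ and $\mathbb E|\nabla f|^2$.

Let $\omega$ be the triangle's support function on the unit circle. Polar coordinates and the classical formulas for area and perimeter give
$$\mathbb EZ^2-\sigma^2=\frac1{2\pi}\int_0^{2\pi}(\omega^2-\omega'^2)=\frac S\pi,\qquad b=\frac{\Pi}{\sqrt{8\pi}} .$$
The matrix $\mathbb EB$ has rank at most two and trace $b$, so $\Lambda\ge\|\mathbb EB\|_F^2\ge b^2/2$. Hence $\delta_k\ge(\Pi^2-16S)/16\pi$. This is positive because every triangle satisfies $\Pi^2\ge12\sqrt3\,S$. Thus $d^*(k)\ge4$.

**Four candidates.** Take four independent fair losses. Up to scale, $f$ is the maximum of four independent standard normals. Its moments are classical (David & Nagaraja, 2003):
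$$b=\frac3{\sqrt\pi}\Big(\frac12+\frac{\arcsin(1/3)}\pi\Big)=1.029375\ldots,\qquad \mathbb Ef^2=1+\frac{\sqrt3}\pi .$$
By symmetry, $w_1=\frac14$ and $w_2=b^2/6$. At $k=3$, the coefficients in (5) equal $2$ for $q=2$ and are at most $3$ for $q\ge3$. So $\Lambda\le3(\mathbb Ef^2-b^2-\frac14)-b^2/6$, and
$$\delta_3=\Lambda+1-\mathbb Ef^2\le\frac94+\frac{2\sqrt3}\pi-\frac{19}6b^2<-0.002 .$$
Monotonicity gives $\delta_2<0$ as well.

**Six and nine candidates.** Use two groups of mass $\frac12$, each with a uniform label from two or three classes. Take all classifiers that predict one label per group. Then $f$ is a sum of two independent terms, and (6) gives $\delta_k=\delta^{(1)}+\delta^{(2)}-2b_1b_2$.

A two-class group has $b^2=1/4\pi$ and $\delta=\kappa/4\pi$. For a three-class group we use the probability that two $u$-correlated standard normal triples have the same maximiser (Goemans & Williamson, 2004):
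$$\theta(u)=\frac13+\frac3{4\pi^2}\big(\arccos^2(-u)-\arccos^2(u/2)\big).$$
Such a group has $D(u)=(1-\theta(u))/3$. The triangle formulas give $b^2=3/8\pi$ and $\delta=(\theta'(\rho)-\sqrt3/2\pi)/6$.

At $k=5$, $\theta'(3/4)=0.6530\ldots$, and one group of each kind gives six candidates with $\delta_5=-0.0117\ldots$. At $k=10$, $\theta'(8/9)=0.9785\ldots$, and two three-class groups give nine candidates with $\delta_{10}=-0.0044\ldots$. This proves Proposition 4. □

**Real-valued losses.** Put $\epsilon=1/(4\sqrt k)$ and let $(u_a)$ be an $\epsilon$-net of the unit sphere in $\mathbb R^4$ with $O(\epsilon^{-3})$ points. For $z$ uniform on $\{\pm1\}^4$, set $\ell_a(z)=\frac12-\frac14\langle u_a,z\rangle\in[0,1]$. Equations (4) and (5) use only bounded losses with equal risks and equal variances, so they apply. Rescale so that $v_a=u_a$. Then $|v(y)-y/|y||\le\epsilon$.

In terms of the Hermite components $v^{(j)}$ of the field $v$, equation (5) reads
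$$\Lambda=\sum_{j\ge1}j\rho^{j-1}\,\mathbb E|v^{(j)}|^2 .$$
This is a squared seminorm on vector fields. It is at most $\mathbb E\|\nabla v\|_F^2$, and also at most $(k-1)\mathbb E|v|^2$ because $j\rho^{j-1}\le1/(1-\rho)$. Apply the first bound to $y/|y|$, for which it equals $3\,\mathbb E|y|^{-2}=\frac32$. Apply the second to the difference $v-y/|y|$. This gives
$$\Lambda\le\big(\sqrt{3/2}+\tfrac14\big)^2<2.2 .$$
On the other hand $f(y)\ge(1-\epsilon^2/2)|y|$, so $\mathbb EZ^2-\sigma^2\ge3-4\epsilon^2>2.8$. Hence $\delta_k<0$, which proves Proposition 5. □
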